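# How Far Can Outpricing Go in the Assignment Problem?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsekas's 1979 assignment algorithm relies on outpricing: the price of one sink is raised while complementary slackness is kept exactly. We ask how much of a problem this device can solve, starting from zero prices and with no limit on the number of steps. For full dense, all integer problems, the number of sources left unassigned when outpricing is exhausted is independent of the order of the steps. We then consider $N\times N$ problems with independent weights uniform on $\{0,\dots,R\}$, where $N\to\infty$ and $R/N\to\rho$. For every fixed $\rho>0$, a positive fraction of the sources remains unassigned with probability tending to one. We enclose this fraction between two bounds which, as $\rho\to\infty$, are both asymptotic to $\Theta\rho e^{-2\pi^2\rho}$, for an explicitly defined constant $\Theta>0$.

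## 1. Introduction

The algorithm of Bertsekas [1] changes prices in two ways. In its Case 1, a source takes its best sink and raises that one price until another sink is equally good. In its Case 2, which is triggered by a tie, a labeling procedure either augments the assignment or raises several prices together. The first device, called outpricing in [1] and later the naive or conservative auction, also became part of the initialization of the Jonker–Volgenant code [2].

It is reported in [1] that outpricing assigns most sinks quickly and then appears to be exhausted. The recent account [3] describes how ties produce a "competitive impasse" at which it stops altogether. It seems not to have been asked whether the point of exhaustion is determined by the problem, or where it lies for random problems of the kind tested in [1].

The closest quantitative result we know is that of Nawijn and Dorhout [4], according to which row and column reduction of a random matrix permit about 81% of the sources to be assigned. The analysis in [5] concerns auctions with a positive bidding increment on unweighted random graphs. The theory of Mézard and Parisi [6] and Aldous [7] concerns the optimal solution for continuous weights. None of these locates the impasse.

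This paper answers both questions. We show first that outpricing from zero prices, carried to exhaustion in any order, leaves the same number $U$ of sources unassigned. Our main result concerns the size of $U$.

**Theorem.** *Let the weights of a full dense $N\times N$ problem be independent and uniform on $\{0,\dots,R\}$, and let the initial prices be zero. Let $N\to\infty$ and $R/N\to\rho\in(0,\infty)$. There are numbers $0<\delta_-(\rho)\le\delta_+(\rho)$ such that, for every $\epsilon>0$,*

$$\Pr\{\delta_-(\rho)-\epsilon\le U/N\le\delta_+(\rho)+\epsilon\}\to1 .$$

*With the constant $\Theta>0$ defined in (17),*

$$\delta_\pm(\rho)=(\Theta+o(1))\,\rho\,e^{-2\pi^2\rho}\qquad\text{as }\rho\to\infty .$$

An impasse requires cycles of tied links. By analogy with the cores of random graphs, one might therefore expect a critical value of $\rho$ above which only $o(N)$ sources are left. The theorem shows that there is no such value, although the fraction left falls very rapidly with $\rho$. The exponent has a simple origin. The final prices have a nearly logistic distribution function, with poles at distance $\pi\rho$ from the real axis, and the integrality of prices picks out its Fourier transform at frequency $2\pi$.

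Several of our tools come from elsewhere. The balanced vectors of Section 2 are solutions of a tropical linear system, and raising coordinates to find such a solution is a known method [8], [9]. The recursion of Section 3 is a lattice form, with a price floor, of the equation of [6], [7]; auctions were related to message passing in [10]. The passage from trees to finite problems follows Riordan's treatment of the $k$-core [11]. Section 4 adapts an argument of Ushiki [12]. Section 5 computes an exponentially small splitting of separatrices [13], and positivity of a Borel transform was used for a similar purpose in [14]. Related small oscillations in coupled mean field models are studied in [15].

Some questions remain open. We do not prove that $U/N$ converges for fixed $\rho$, and our bounds are far apart when $\rho$ is small. We do not treat other initial prices, including those of [2], or ratios $R/N$ that grow with $N$. The formula suggests that outpricing leaves only a few sources once $R$ is near $N\log N/(2\pi^2)$, but this is a conjecture.

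## 2. The Point at Which Outpricing Is Exhausted

There are $N\ge2$ sources and $N$ sinks, and every link $(i,j)$ has a weight $a_{ij}\in\{0,\dots,R\}$. It is convenient to use the costs $c_{ij}=R-a_{ij}$. All price vectors are nonnegative and integer. Put

$$m_i(p)=\min_j\,(c_{ij}+p_j),$$

and call a link *tight* if it attains this minimum. A *state* $(p,X)$ consists of a price vector and an assignment of tight links. It is *reachable* if it can be obtained from $(0,\emptyset)$ by steps of the following two kinds.

(a) Replace $X$ by an assignment of tight links under which all currently assigned sinks remain assigned.

(b) Raise the price of one assigned sink, keeping its link in $X$ tight.

In a *bid*, an unassigned source takes a sink along a tight link, displaces its holder if there is one, and raises its price as far as (b) allows. The increment is zero in case of a tie. Bids are composed of steps (a) and (b). So are all iterations of [1] except those ending in Step 3 of Case 2. We define $U$ as the least number of unassigned sources in a reachable state.

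Let $S_0$ consist of the unassigned sources and all sources reached from them by alternating paths of tight links. The state is *exhausted* if every source in $S_0$ has at least two tight links, all of which lead to assigned sinks. A complete assignment is exhausted.

If a state is not exhausted, bids with zero increment along a shortest alternating path make an offending source unassigned. That source can then raise a price or take a new sink. While some sink is unassigned, its price is zero, so no price exceeds $R$. Thus bids alone can lead from any reachable state to an exhausted one.

Call a price vector *balanced* if every source has at least two tight links. The coordinatewise minimum of two balanced vectors is balanced. Hence, if balanced vectors exist, there is a least one, denoted $q$.

**Proposition 1:** *Every reachable exhausted state has exactly $U$ unassigned sources. If there is no balanced vector, then $U=0$. Otherwise all reachable prices satisfy $p\le q$, the largest assignment of links tight at $q$ has cardinality $N-U$, and*

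$$U\le|\{j:q_j=0\}|.\tag{1}$$

**Proof:** Suppose that $q$ exists and $p\le q$. After a step (b) on the link $(i,j)$, the new price is at most

$$\min_{n\ne j}(c_{in}+p_n)-c_{ij}\le\min_{n\ne j}(c_{in}+q_n)-c_{ij}\le q_j .$$

Thus $p\le q$ in every reachable state.

Let $(p,X)$ be reachable and exhausted, and suppose that $X$ is incomplete or that $q$ exists. As long as some assigned source has only one tight link, raise the price of its sink by one. This process stops, since prices are bounded by $R$ or by $q$.

The sinks tight to $S_0$ are held by members of $S_0$, each of which has two tight links to these sinks. None of their prices is therefore raised, and the tight links of $S_0$ do not change. The final vector is balanced, so $q$ exists and equals it. There is still no augmenting path, so $X$ has maximum cardinality among assignments tight at $q$. Only assigned sinks have positive prices.

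All reachable exhausted states consequently have the same cardinality. Steps never decrease cardinality, so it is $N-U$, and (1) follows. Q.E.D.

**Example 1:** For the cost matrices

$$\begin{bmatrix}0&1&5\\0&1&5\\1&2&5\end{bmatrix},\qquad\begin{bmatrix}0&1&5\\0&1&5\\1&3&5\end{bmatrix}$$

the least balanced vectors are $(1,0,0)$ and $(4,3,0)$. In the first problem all three sources are tied between sinks 1 and 2, and $U=1$. In the second, competition raises these two prices until sink 3 becomes attractive, and $U=0$.

## 3. Randomly Generated Problems

We now adopt the assumptions of the theorem and write $\lambda=1/\rho$. For a sequence $F=(F_t)_{t\ge0}$ in $[0,1]$ define

$$G_s(F)=\exp\Big(-\lambda\sum_{t=0}^sF_t\Big),\qquad \Psi_t(F)=\exp\Big(-\lambda\sum_{s\ge t}G_s(F)\Big).\tag{2}$$

The map $\Psi$ is increasing. We also use $G_{-1}=1$ and $\Psi_{-1}=e^{-\lambda}\Psi_0$. Put

$$f_+=\sup\{F_0:F\le\Psi(F)\},\qquad f_-=\sup\{F_0:F\le\gamma\Psi(F)\text{ for some }\gamma<1\}.$$

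The bounds in the theorem are $\delta_+=f_+$ and $\delta_-=e^{-\lambda}f_-$.

**Proposition 2:** *For every $\epsilon>0$, with probability tending to one,*

$$e^{-\lambda}f_--\epsilon\le U/N\le f_++\epsilon .$$

We first interpret (2). Fix integers $L$ and $d$, and call a link *short* if its cost is at most $L+1$. Consider a tree of short links of depth $2d$, rooted at a sink, and give the root a *level* in $\{-1,\dots,L\}$. A child $i$ of a sink $j$ of level $t$ has level $t+c_{ij}$. A child $j$ of a source $i$ of level $s$ has level $s-c_{ij}$. Discard, with their descendants, the sources of level above $L$ and the nonroot sinks of negative level.

The remaining sinks at depth $2d$ are the *terminals*. Suppose some of them are marked. A terminal is *supported* if it is marked. Any other sink is supported if each of its children has a supported child.

In the *Poisson tree*, each node has an independent Poisson($\lambda$) number of children at each short cost. Mark terminals of level $t$ independently with probability $F_t$. The support probabilities of the root are then obtained by applying $\Psi^L$ to $F$ a total of $d$ times, where $\Psi^L$ is (2) with the sum restricted to $s\le L$.

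**Proof of the upper bound:** We may assume that $q$ exists. If $q_j\le t$, then for each source $i$ there is a sink $n\ne j$ with $0\le q_n\le t+c_{ij}-c_{in}$. By induction, a sink with $q_j=0$ whose neighborhood is a tree is supported at level 0 when all terminals are marked.

For fixed $L$ and $d$, the neighborhoods of two given sinks converge in law to independent Poisson trees. By (1) and Chebyshev's inequality, $U/N\le F_0^{L,d}+o(1)$ in probability, where $F^{L,d}=(\Psi^L)^d(1,1,\dots)$. These sequences decrease in $L$ and $d$. Their limit $F$ satisfies $F\le\Psi^{L}(F)$ for each $L$, and hence $F\le\Psi(F)$. Thus $F_0\le f_+$. Q.E.D.

For the lower bound we must construct an exactly balanced vector. Take $F\le\gamma_0\Psi(F)$ with $F_0>0$ and $\gamma_0<1$. Replacing $F$ by $\gamma_0\Psi(F)$, we may assume that $F_t$ is nondecreasing. Set $F_{-1}=e^{-\lambda}F_0$ and fix $\gamma\in(\gamma_0,1)$.

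The terms $G_s(F)$ decay geometrically, so $\Psi_t(F)$ is continuous in $\lambda$ uniformly in $t$. For large $N$ we therefore have $F_t\le\gamma\Psi_t(F)$ for all $t\ge-1$, with $N/(R+1)$ in place of $\lambda$. In the rest of this section the Poisson tree has this mean, and

$$L=\lceil\log^2N\rceil,\qquad d=\Big\lceil\frac{2\log\log N}{\log(1/\gamma)}\Big\rceil .$$

For a given tree, let $Z$ be the probability that its root is unsupported under independent marking with probabilities $F_t$.

**Lemma 1:** *There is $\delta>0$ such that, for large $N$ and each root level $-1\le t\le L$, the Poisson tree satisfies $\Pr\{Z\le N^{-3}\}\ge F_t+\delta$.*

**Proof:** Disable each nonterminal sink independently with probability $1-\gamma$, and declare disabled sinks unsupported. Let $Z'$ be the resulting failure probability, given the tree. Since $F\le\gamma\Psi^L(F)$, we have $E(1-Z')\ge F_t$.

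For $0<\kappa\le1$ and $z_1,z_2\in[0,1]$, concavity gives

$$(z_1+z_2-z_1z_2)^\kappa\le z_1^\kappa+z_2^\kappa-(z_1z_2)^\kappa .$$

The inequality $Z'\ge Z^\kappa$ is thus preserved under unions, and clearly under intersections, of independent failure events (compare [16], Theorem 2.38). Disabling improves the exponent, because $1-\gamma+\gamma Z^\kappa\ge Z^{\gamma\kappa}$. By induction from the terminals, at the root

$$1-Z'\le\gamma\big(1-Z^{\gamma^{d-1}}\big).$$

Taking expectations gives $F_t\le\gamma\Pr\{Z\le N^{-3}\}+3\gamma^d\log N$. The last term tends to zero, and $F_t\ge F_{-1}>0$. Q.E.D.

Return to the random matrix. Consider triples $(j,t,i)$ consisting of a sink, a level $-1\le t\le L$, and a *parent* source, which may be absent. Delete the link $(i,j)$ and explore the short links from $j$ to depth $2d$. Call the triple *good* if the explored graph is a tree, has degrees at most $\log^3N$, and has $Z\le N^{-3}$ when its root has level $t$. Such a tree has $N^{o(1)}$ nodes. Each of its sinks defines a triple, by its level and its parent.

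**Lemma 2:** *With probability tending to one, the following hold.*

*(a) In the tree of any good triple, mark the terminals whose triples are good. Then the root is supported, and remains so if any one mark is removed.*

*(b) Every source $i$ has good triples $(j,0,i)$ and $(j',0,i)$ with $j\ne j'$ and $c_{ij}=c_{ij'}\le L$.*

*(c) At least $F_{-1}N$ sinks are good at level $-1$ with no parent.*

**Proof:** Fix a triple, reveal its exploration, and suppose that it is good. Regard its parent and all discovered nodes as seen. Explore from the terminals in turn, testing links one at a time. Abandon an exploration as soon as it finds a short link to a seen node, or a degree above $\log^3N$. Call a terminal *spoiled* if an earlier one of these explorations has found a short link to it.

Only $N^{o(1)}$ nodes are ever seen, and each untested link is short with probability $N^{-1+o(1)}$. The probability of more than three spoiled terminals is therefore at most $N^{-4+o(1)}$. For the same reasons, conditionally on the past, the exploration from an unspoiled terminal is within total variation distance $N^{-1+o(1)}$ of the Poisson tree. By Lemma 1, a terminal of level $t$ is found good or is spoiled with conditional probability at least $F_t$. The set of these terminals thus stochastically dominates the independent marking.

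Since $F_t\le\gamma$, forcing at most four specified terminals to be unmarked increases the failure probability by a factor of at most $(1-\gamma)^{-4}$. There are $N^{o(1)}$ such sets of terminals. Hence (a) fails for the given triple with probability at most $N^{-3+o(1)}$. There are only $N^{2+o(1)}$ triples, which proves (a).

For (b), reveal the short links of $i$. Except with probability $e^{-\Omega(L)}$, there are at most $\log^3N$ of them, and a fixed positive fraction of the costs $0,\dots,L$ occur at least twice. Explore the corresponding pairs of sinks as above. The probability that no pair is good at level 0 is at most $e^{-\Omega(L)}+N^{-4+o(1)}$. Now sum over $i$.

Finally, the explorations from two sinks are within total variation distance $o(1)$ of independent Poisson trees. Lemma 1 and Chebyshev's inequality give (c). Q.E.D.

**Proof of the lower bound:** Assume the conclusions of Lemma 2. Call a triple of nonnegative level *sustained* if it is defined by a supported sink in the tree of some good triple, marked as in (a). A supported terminal is good, so it is also the supported root of its own tree. It follows that if $(j,t,i)$ is sustained, $i'\ne i$, and $t+c_{i'j}\le L$, then there is a sustained triple $(j',t',i')$ with

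$$j'\ne j,\qquad t'+c_{i'j'}=t+c_{i'j}.\tag{3}$$

Form a set $A$ as follows. First include all pairs of sustained triples $(j,t,i)$, $(j',t',i)$ with $j\ne j'$ and $t+c_{ij}=t'+c_{ij'}\le L$. Then repeatedly add, for each member, the triples supplied by (3).

For every member $(j,t,i)$ of $A$ and *every* source $i'$ with $t+c_{i'j}\le L$, some member of $A$ has a sink and level satisfying (3). For $i'\ne i$ this holds by construction. For $i'=i$, use the triple with which, or from which, $(j,t,i)$ entered $A$.

Let $q'_j$ be the least level at which $j$ occurs in $A$, or $L+1$ if it does not occur. By Lemma 2(b), $m_i(q')\le L$ for all $i$. By (3), each of these minima is attained twice. Thus $q'$ is balanced, and by Proposition 1 every reachable state $(p,X)$ satisfies

$$m_i(p)\le m_i(q')\le L.\tag{4}$$

We claim that no sink counted in Lemma 2(c) is assigned under $X$. Suppose one is. Its price exceeds its level $-1$. More generally, suppose that a supported nonterminal sink $j$ of its tree has level $t<p_j$ and is held by a source $i$ other than its parent. Then

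$$s:=t+c_{ij}<m_i(p)\le L,$$

so $i$ is a child of $j$ and has a supported child $j'$, of level $t'$ say. There is only one such child, since two would belong to $A$ and give $m_i(q')\le s$, contrary to (4).

Also $c_{ij'}+p_{j'}\ge m_i(p)>s$, so $p_{j'}>t'\ge0$. Hence $j'$ is assigned, and its holder is not $i$. We can repeat the argument until a terminal is reached. Removing the mark of that terminal makes every sink on the path unsupported, which contradicts Lemma 2(a).

Therefore $U\ge e^{-\lambda}F_0N$. Letting $F_0$ approach $f_-$ completes the proof of Proposition 2. Q.E.D.

## 4. A Positive Fraction Always Remains

The substitution $x_t=\lambda F_t$, $y_t=\lambda G_t$ turns a fixed point of $\Psi$ into a solution of

$$x_{t+1}=x_te^{y_t},\qquad y_{t+1}=y_te^{-x_{t+1}}.\tag{5}$$

By an *orbit* we mean a positive solution of (5), extended to all integers $t$. Along an orbit, $x_t$ increases and $y_t$ decreases. Hence $y_t$ decays geometrically as $t\to\infty$, and $x_t$ does so as $t\to-\infty$. The limits

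$$b=\lim_{t\to-\infty}y_t,\qquad a=\lim_{t\to\infty}x_t$$

are therefore finite and positive, and depend continuously on $(x_0,y_0)$. We say that the orbit goes *from $b$ to $a$*. The reflected sequence $(y_{-t},x_{-t})$ is an orbit from $a$ to $b$.

**Lemma 3:** *(a) If an orbit has $y_{-1}\ge\lambda>a$, then $f_-\ge x_0/\lambda$.*

*(b) If $F\le\Psi(F)$ and $F_0>0$, there is an orbit with $y_{-1}=a=\lambda$ and $x_0\ge\lambda F_0$.*

**Proof:** For (a), put $F_t=x_t/\lambda$. Then $\lambda G_s(F)\le y_s$, so

$$\Psi_t(F)\ge\exp\Big(-\sum_{s\ge t}y_s\Big)=x_t/a .$$

Thus $F\le(a/\lambda)\Psi(F)$. For (b), the iterates of $F$ under $\Psi$ increase to a fixed point, by dominated convergence. This fixed point gives the required orbit. Q.E.D.

**Proposition 3:** *For every $\lambda>0$ we have $f_->0$.*

**Proof:** Equation (5) defines a holomorphic automorphism $\Phi$ of $\mathbb C^2$. For $b>0$ and small complex $\zeta$, the equations

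$$x(\zeta)=\zeta\exp\sum_{n\ge1}\big(y(\zeta e^{-bn})-b\big),\qquad y(\zeta)=b\exp\Big(-\sum_{n\ge0}x(\zeta e^{-bn})\Big)$$

define a contraction on the functions with $|x(\zeta)|\le2|\zeta|$. The solution $P_b=(x,y)$ is holomorphic, depends continuously on $b$, and satisfies $P_b(e^b\zeta)=\Phi(P_b(\zeta))$. This identity extends $P_b$ to an entire map. The extension is injective, since $x'(0)=1$ and $\Phi$ is invertible, and its second coordinate never vanishes.

By uniqueness in the same contraction, applied to sequences, the orbits from $b$ are exactly the sequences $P_b(\zeta e^{bt})$ with $\zeta>0$. Write $P=P_\lambda$, and let $\bar P$ be $P$ with its coordinates exchanged. By reflection, $\bar P$ parametrizes the orbits to $\lambda$.

Suppose that every orbit from $\lambda$ goes to $\lambda$. Then the analytic set

$$\{(\zeta,\zeta'):P(\zeta)=\bar P(\zeta')\}$$

is uncountable, and both of its projections are injective. It therefore has a one-dimensional irreducible component, which is the graph of an injective holomorphic function $\psi$ on a domain $\Omega$. The graph is closed, so $|\psi|\to\infty$ at finite boundary points of $\Omega$. Also $\psi$ has no zero, since $\bar P(0)=(\lambda,0)$.

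Extend $1/\psi$ by zero outside $\Omega$. Radó's theorem [17] states that a continuous function which is holomorphic off its zero set is holomorphic everywhere. The extension is thus entire. It is nonconstant and takes each nonzero value at most once, so it is affine. Hence $P(\zeta)=\bar P(\psi(\zeta))\to\bar P(0)$ as $\zeta\to\infty$, which contradicts Liouville's theorem.

Some orbit therefore goes from $\lambda$ to $a\ne\lambda$. By moving $b$ slightly away from $\lambda$, and reflecting if necessary, we obtain an orbit with $b>\lambda>a$. Renumber it so that $y_{-1}\ge\lambda$, and apply Lemma 3(a). Q.E.D.

## 5. The Remaining Fraction for Large Weight Ranges

By Lemma 3, the size of $f_\pm$ depends on how far the two end values of an orbit can differ. The following estimate is the key to the rest of the theorem.

**Proposition 4:** *There is $\Theta>0$ such that, as $b\to0$, every orbit from $b$ to $a$ satisfies*

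$$|b-a|\le(\Theta+o(1))e^{-2\pi^2/b}$$

*uniformly, and some orbit satisfies $b-a=(\Theta+o(1))e^{-2\pi^2/b}$.*

We shall construct a smooth approximate solution of (5), express $b-a$ in terms of its error, and evaluate that expression near a complex pole.

Let $M(k)=(k/2)/\sin(k/2)$. Fix a smooth even function $0\le\chi\le1$ that equals 1 for $|k|\le3\pi/2$ and vanishes for $|k|\ge7\pi/4$. Put

$$\mu=1+\chi(M-1),\qquad Q=1-\mu/M=(1-\chi)(1-1/M).$$

Then $\mu\ge1$ and $Q\ge0$. We use the same letters for the corresponding Fourier multipliers, acting along horizontal lines in the complex plane. They have the following properties.

(a) $1/M$ is averaging over a centered interval of length one.

(b) $\mu f=f+\nu f''$, where $\nu$ is convolution with a real even Schwartz function.

(c) $Qf$ is the convolution of $f''$ with a rapidly decreasing integrable function. This holds because the kernel of $Q$ is even, rapidly decreasing, and of total mass zero.

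Let $r(z)$ be the distance from $z$ to $\{\pm i\pi/b\}$, and put

$$g(z)=\frac b{1+e^{-bz}},\qquad \omega(z)=(1+b|\operatorname{Re}z|)^{-30}.$$

All constants below are independent of $b$.

**Lemma 4:** *There is $K$ such that, for small $b$, the system*

$$\tilde x'=\tilde x\cdot\mu\tilde y,\qquad\tilde y'=-\tilde y\cdot\mu\tilde x\tag{6}$$

*has a holomorphic solution in $|\operatorname{Im}z|<\pi/b-K$ that is positive on the real axis, has $\tilde y(z)=\tilde x(-z)$, and satisfies*

$$\tilde x=(1+\varphi)\,g(z+\vartheta),\qquad\varphi=O(\omega r^{-2}),\quad\vartheta=O(b+r^{-1}),\quad\tilde x''=O(\omega r^{-3}).\tag{7}$$

**Proof:** Take $\varphi$ even and $\vartheta$ odd. Then $\tilde x+\tilde y=b(1+\varphi)$ and $\tilde x/\tilde y=e^{b(z+\vartheta)}$. Written for this sum and ratio, (6) becomes

$$\vartheta'=\mu\varphi,\qquad\varphi'=\tilde x\,\nu\varphi''-(1+\varphi)\,\nu\tilde x''.\tag{8}$$

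Let $K\ge2$ and $b\le1/K$. Consider even holomorphic functions on the strip, real on the real axis, with the norm

$$\|\varphi\|=\sup\ \omega^{-1}\big(r^2|\varphi|+r^3|\varphi'|+r^3|\varphi''|\big).$$

A real translation by $s$ changes $\omega r^{-n}$ by a factor of at most $(1+|s|)^{30+n}$. Our convolutions therefore preserve bounds of this form, with constants independent of $K$.

Given $\varphi$, set $\vartheta=\int_0^z\mu\varphi$. Integrating first horizontally and then vertically gives

$$|\vartheta|\le C\|\varphi\|(b+r^{-1}),\qquad r^2|\vartheta'|+r^3|\vartheta''|\le C\|\varphi\|\omega .$$

Whenever $|\vartheta|\le1$, we also have

$$|g(z+\vartheta)|\le C(b+r^{-1})\le 2C/K,\qquad|g^{(n)}(z+\vartheta)|\le C\omega r^{-n-1}\quad(n=1,2,3).$$

The right side of the second equation in (8) is odd, because $\tilde x-b(1+\varphi)/2$ is odd. Let $\mathcal T\varphi$ be its primitive that vanishes at $+\infty$. This primitive is even. Horizontal integration, for $\operatorname{Re}z\ge0$, turns a bound $O(\omega r^{-3})$ on its derivative into a bound $O(\omega r^{-2})$ on itself. In estimating $(\mathcal T\varphi)''$, we let derivatives of convolutions fall on the kernel of $\nu$. In particular $\|\mathcal T0\|\le C_0$, with $C_0$ independent of $K$.

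On the ball $\|\varphi\|\le2C_0$ we have $|\vartheta|\le1$ and $|\tilde x|+|\tilde x'|\le C/K$, provided $K$ is large. With $g$ and its derivatives evaluated at $z+\vartheta$,

$$\tilde x''=\varphi''g+2\varphi'(1+\vartheta')g'+(1+\varphi)\big((1+\vartheta')^2g''+\vartheta''g'\big).$$

By the bounds above, a change of norm $\delta$ in $\varphi$ changes $\tilde x$, $\tilde x'$, $\varphi$ and $\varphi'$ by $O(\delta/K)$, and changes $\tilde x''$ by $O(\delta\omega r^{-3}/K)$. Thus $\mathcal T$ has Lipschitz constant $O(1/K)$. For a fixed large $K$ it is a contraction of the ball, and its fixed point gives (6) and (7). Q.E.D.

**Proof of Proposition 4:** *Step 1 (Comparison on the real axis).* Put

$$\varepsilon=e^{-3\pi^2/(2b)},\qquad T=\lceil e^{1/b}\rceil,\qquad\xi=\log\tilde x,\qquad\eta=\log\tilde y .$$

Integration of (6) over a unit interval gives

$$\xi(z+\tfrac12)-\xi(z-\tfrac12)=\tilde y-Q\tilde y,\qquad\eta(z+\tfrac12)-\eta(z-\tfrac12)=-\tilde x+Q\tilde x.\tag{9}$$

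By (7) and a shift of contour, the Fourier transform of $\tilde x''$ is $O(e^{-|k|(\pi/b-2K)})$. Since $Q(k)=0$ for $|k|\le3\pi/2$, the functions $Q\tilde x$, $Q\tilde y$ and their first derivatives are $O(\varepsilon)$ on the real axis.

Along an orbit from $b$, the increments of $\log x_t$ are at most $b$, and they are at least $b/2$ until $x_t$ is of order $b$. Near $z=-T$ we have $\xi'=b(1+o(1))$. Hence every orbit can be numbered so that

$$x_{-T}=\tilde x(\tau-T)\quad\text{for some }\tau\in[0,2].$$

By continuity of $P_b$, every such $\tau$ occurs.

A subscript $t$ on $\tilde x$, $\xi$, $\xi'$ or $Q\tilde x$ will denote evaluation at $\tau+t$. On $\tilde y$, $\eta$, $\eta'$ or $Q\tilde y$ it will denote evaluation at $\tau+t+\frac12$. Set $u_t=\log x_t-\xi_t$ and $v_t=\log y_t-\eta_t$. Then $u_{-T}=0$, and $v_{-T}=O(\varepsilon^2)$ by (7), since $30>3\pi^2$. From (5) and (9),

$$u_{t+1}-u_t=\tilde y_t(e^{v_t}-1)+(Q\tilde y)_t,\qquad v_t-v_{t-1}=-\tilde x_t(e^{u_t}-1)-(Q\tilde x)_t.\tag{10}$$

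We have $\tilde x_t\le Cb\min(1,e^{bt})$ and $\tilde y_t\le Cb\min(1,e^{-bt})$. Let $\bar u_t=\max_{-T\le s\le t}|u_s|$. Sum the second equation in (10) and substitute into the first. As long as the errors are at most one, this gives

$$\bar u_t\le C\varepsilon T^2+C\sum_{-T\le s<t}b^2|s|e^{-b|s|}\,\bar u_s\qquad(t\le0).$$

The coefficients have bounded sum, so Gronwall's inequality gives $u_t,v_t=O(\varepsilon T^2)$ for $t\le0$. Starting again from $t=0$, we have $|v_t|\le C\varepsilon T^2+Cbt\,\bar u_t$, and the same inequality for $\bar u_t$ follows up to $t=T$. Thus

$$|u_t|+|v_t|=O(\varepsilon T^3)=o(1)\qquad(|t|\le T),\tag{11}$$

which also justifies the assumption that the errors stay below one.

*Step 2 (The difference of the end values).* Differentiation of (9) gives

$$\xi'_{t+1}-\xi'_t=\tilde y_t\eta'_t+O(\varepsilon),\qquad\eta'_t-\eta'_{t-1}=-\tilde x_t\xi'_t+O(\varepsilon).$$

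Put $W_t=u_t\eta'_t-v_t\xi'_t$. Using these relations, (10) and (11), we find

$$W_t-W_{t-1}=\xi'_t(Q\tilde x)_t+\eta'_{t-1}(Q\tilde y)_{t-1}+O(\varepsilon^2T^6).\tag{12}$$

At the left end, $W_{-T}=O(\varepsilon^2)$. At the right end, the quantities $\xi'_T$, $\eta'_T+b$ and $u_T-\log(a/b)$ are all $O(\varepsilon^2)$, by (7) and (11). Hence $W_T=b-a+O(\varepsilon^2T^6)$.

Let $H=\mu\tilde y\cdot Q\tilde x$. Then $\xi'Q\tilde x=H$ and $(\eta'Q\tilde y)(z)=-H(-z)$. Sum (12), noting that $\varepsilon^2T^7=o(e^{-2\pi^2/b})$ because $\pi^2>7$. Since $H=O(\omega r^{-3})$, the sum may be extended to all integers:

$$b-a=\sum_{t\in\mathbb Z}\big[H(\tau+t)-H(\tfrac12-\tau-t)\big]+o(e^{-2\pi^2/b}).$$

Let $H_n=\int_{\mathbb R}H(z)e^{2\pi inz}dz$. By Poisson summation, the sum equals

$$\sum_n\big(H_n-(-1)^nH_{-n}\big)e^{-2\pi in\tau}.$$

The term $n=0$ vanishes, and a shift of contour gives $H_n=O(e^{-2\pi|n|(\pi/b-2K)})$. Therefore, uniformly in $\tau$,

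$$b-a=4\operatorname{Re}H_1\,\cos2\pi\tau+o(e^{-2\pi^2/b}).\tag{13}$$

*Step 3 (The limit near the pole).* We have

$$e^{2\pi^2/b}H_1=\int_{\operatorname{Im}w=-2K}H(i\pi/b+w)\,e^{2\pi iw}\,dw.\tag{14}$$

By Montel's theorem, every sequence $b\to0$ has a subsequence along which $\tilde x(i\pi/b+w)$ converges locally uniformly in $\operatorname{Im}w<-K$, to a function $V(w)$ say. Since $\tilde x+\tilde y=O(b)$, the corresponding limit of $\tilde y$ is $-V$. From (6), (7) and dominated convergence,

$$V'=-V\cdot\mu V,\qquad V(w)=1/w+O(|w|^{-3}).$$

Laplace inversion gives $V(w)=i\int_0^\infty h(k)e^{-ikw}dk$, where

$$h(k)=1+\frac1{2\pi i}\int_{\operatorname{Im}w=-s}\big(V(w)-1/w\big)e^{ikw}dw$$

for any $s>K$. The function $h$ is continuous. Transforming the equation for $V$, and taking $s=1/k$ for small $k$, we obtain

$$k\,h(k)=\int_0^k\mu(l)h(l)h(k-l)\,dl,\qquad h(k)=1+O(k^2)\ \text{ as }k\to0.\tag{15}$$

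Problem (15) has only one continuous solution. Indeed, the difference $\Delta$ of two solutions is $O(k^2)$ and satisfies $k|\Delta(k)|\le\frac52\int_0^k|\Delta|$ near zero. There the supremum of $|\Delta|/k^2$ is at most $5/6$ of itself, so $\Delta=0$. Gronwall's inequality extends this to all $k$.

Consequently $h$ does not depend on the subsequence, and it is real. It is also positive, since at a first zero the right side of (15) would be positive.

The integrand in (14) is $O(|w|^{-3})$ and converges to $-\mu V\cdot QV\,e^{2\pi iw}$. Moreover

$$-\mu V\cdot QV=\int_0^\infty\big((\mu h)*(Qh)\big)(k)\,e^{-ikw}dk.\tag{16}$$

By dominated convergence and Fourier inversion, (14) tends to $\Theta/4$, where

$$\Theta=8\pi\int_0^{2\pi}\mu(k)h(k)\,Q(2\pi-k)h(2\pi-k)\,dk.\tag{17}$$

The integrand is nonnegative, and is positive for $k<\pi/4$. Thus $\Theta>0$, and (13) becomes

$$b-a=\Theta e^{-2\pi^2/b}\big(\cos2\pi\tau+o(1)\big).$$

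This proves both assertions. It also shows that $\Theta$ does not depend on $\chi$. Q.E.D.

A rough numerical evaluation, which is not used in the proofs, puts $\Theta$ near 140.

**Proof of the Theorem:** Propositions 2 and 3 give the first assertion. Let $\lambda\to0$ and write $\sigma=\Theta e^{-2\pi^2/\lambda}$. Since $e^{-\lambda}\to1$ and $f_-\le f_+$, it suffices to show that

$$\lambda f_+\le(1+o(1))\sigma\qquad\text{and}\qquad\lambda f_-\ge(1-o(1))\sigma .$$

On any orbit from $b$ we have $\log(b/y_t)=\sum_{s\le t}x_s$, and $y_t\le y_s\le b$ for $s\le t$. Comparison with geometric series gives

$$\frac{x_{t+1}}{e^b-1}\le\log\frac b{y_t}\le\frac{x_t}{1-e^{-y_t}}.\tag{18}$$

Consider an orbit as in Lemma 3(b). Proposition 4, applied to its reflection, gives $b-\lambda\le(1+o(1))\sigma$. By (18) with $t=-1$,

$$x_0\le(e^b-1)\log(b/\lambda)\le(1+o(1))\sigma .$$

This is the bound on $f_+$.

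Now fix $\delta\in(0,1)$ and let $b=\lambda+(1-\delta)\sigma$. For small $\lambda$, Proposition 4 supplies an orbit from $b$ to some $a<\lambda$. Number it so that $y_{-1}\ge\lambda>y_0$. Since $x_0<\lambda$, we have $y_0\ge\lambda e^{-\lambda}$. By (18) with $t=0$,

$$x_0\ge(1-e^{-y_0})\log(b/\lambda)=(1-\delta-o(1))\sigma .$$

Lemma 3(a) gives the bound on $f_-$, since $\delta$ is arbitrary. Q.E.D.

## References

[1] Bertsekas, D.P., "A New Algorithm for the Assignment Problem," Report LIDS-R-945, M.I.T., 1979; Mathematical Programming, Vol. 21, 1981, pp. 152–171.

[2] Jonker, R., and A. Volgenant, "A Shortest Augmenting Path Algorithm for Dense and Sparse Linear Assignment Problems," Computing, Vol. 38, 1987.

[3] Bertsekas, D.P., "New Auction Algorithms for the Assignment Problem and Extensions," arXiv:2310.03159, 2023.

[4] Nawijn, W.M., and B. Dorhout, "On the Expected Number of Assignments in Reduced Matrices for the Linear Assignment Problem," Operations Research Letters, Vol. 8, 1989.

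[5] Naparstek, O., and A. Leshem, "Expected Time Complexity of the Auction Algorithm and the Push Relabel Algorithm for Maximal Bipartite Matching on Random Graphs," arXiv:1401.0119, 2014.

[6] Mézard, M., and G. Parisi, "Replicas and Optimization," Journal de Physique Lettres, Vol. 46, 1985.

[7] Aldous, D.J., "The ζ(2) Limit in the Random Assignment Problem," Random Structures and Algorithms, Vol. 18, 2001.

[8] Grigoriev, D., "Complexity of Solving Tropical Linear Systems," Computational Complexity, Vol. 22, 2013.

[9] Akian, M., Gaubert, S., and A. Guterman, "Tropical Polyhedra Are Equivalent to Mean Payoff Games," International Journal of Algebra and Computation, Vol. 22, 2012.

[10] Bayati, M., Shah, D., and M. Sharma, "Max-Product for Maximum Weight Matching: Convergence, Correctness, and LP Duality," IEEE Transactions on Information Theory, Vol. 54, 2008.

[11] Riordan, O., "The k-Core and Branching Processes," Combinatorics, Probability and Computing, Vol. 17, 2008.

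[12] Ushiki, S., "Sur les liaisons-cols des systèmes dynamiques analytiques," C. R. Acad. Sci. Paris, Vol. 291, 1980.

[13] Gelfreich, V.G., and V.F. Lazutkin, "Splitting of Separatrices: Perturbation Theory and Exponential Smallness," Russian Mathematical Surveys, Vol. 56, 2001.

[14] Gelfreich, V., and D. Sauzin, "Borel Summation and Splitting of Separatrices for the Hénon Map," Annales de l'Institut Fourier, Vol. 51, 2001.

[15] Hassani, S.H., Macris, N., and R. Urbanke, "Chains of Mean Field Models," arXiv:1105.0807, 2011.

[16] Grimmett, G., Percolation, 2nd edition, Springer, 1999.

[17] Rudin, W., Real and Complex Analysis, 3rd edition, McGraw-Hill, 1987, Chapter 12.
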